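\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\title{A Polynomial-Time Approximation Scheme for Assortment Optimization with Repeated Exposures and Patience Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study assortment optimization under the cascade multinomial logit model of Tang and Yuan. A consumer views products stage by stage, a product may be shown several times, and each exposure uses up part of a random patience budget. Under one assumption on the budget and one on repeated exposures, Tang and Yuan obtain an approximation ratio approaching $1/8$, in time exponential in the number of stages. We obtain ratio $1-\eps$, for every fixed $\eps>0$, in time polynomial in the whole input. Either of the two assumptions suffices on its own. Under the first, patience costs may also vary arbitrarily between exposures. We show that no fully polynomial scheme exists unless $\mathrm P=\mathrm{NP}$, and that with exposure-dependent costs and neither assumption it is NP-hard to beat $1-1/e$.
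\end{abstract}

\section{Introduction}

This paper concerns a platform that displays $n$ products over $m$ stages, such as consecutive web pages, each with room for $d$ products. A product may appear in up to $w$ stages. The consumer leaves when she buys something or when the total patience cost of what she has seen exceeds her random budget. The platform seeks the display with the largest expected revenue.

\citet{TY} introduced this problem and the underlying \emph{cascade multinomial logit} (C-MNL) model. They assume that the budget distribution is new-better-than-used and that repetition makes a product less attractive. Their algorithm has ratio
$\frac{\rho(1-\rho)(1-\eps(1+\eps))}{2(1+\eps(1+\eps))^2}<\frac18$
and running time exponential in $m$. They ask for an algorithm that is polynomial in $m$ and $d$, and for one that handles general exposure-dependent costs. We answer both questions. Our results extend theirs in three directions.

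1. We give a \textbf{polynomial-time approximation scheme} (PTAS). It is deterministic, it respects all constraints exactly, and $n,m,d,w$ are all part of the input (Theorem~\ref{thm:main} and Corollary~\ref{cor:ptas}).

2. We need \textbf{only one of the two assumptions}. If the budget is new-better-than-used, the attractiveness and the cost of every exposure may be arbitrary. If repetition neither raises attractiveness nor lowers cost, the budget distribution may be arbitrary.

3. We prove \textbf{complementary hardness results} (Theorem~\ref{thm:hard}). The original problem has no fully polynomial scheme (FPTAS) unless $\mathrm P=\mathrm{NP}$. With exposure-dependent costs, the exponent of the running time must depend on $\eps$ unless $\mathrm{FPT}=\mathrm W[1]$, and dropping both assumptions rules out a PTAS unless $\mathrm P=\mathrm{NP}$.

\paragraph{Related Works}
The closest work is \citet{TY}, and we know of no later improvement of their guarantee. Their model builds on the multinomial logit model with impatient customers of \citet{Gao}, who give an exact algorithm for the unconstrained problem and an approximation scheme under a total space constraint. There each product appears at most once, and patience counts stages regardless of their contents. \citet{Liu} and \citet{FS} study a different sequential logit model, also without repetition. \citet{Chen} and \citet{Brubach} rank products for a consumer with a random attention span who views one product at a time.

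We borrow several techniques. Discarding stages that are unlikely to be reached is the approach of \citet{TY}, and of \citet{KM} for sponsored search. Our treatment of arbitrary budgets follows the outline of the incremental knapsack PTAS of \citet{AS}: group periods with comparable discounts, minimize resource use subject to a profit target in each group, and join the groups by dynamic programming. We choose the groups by shifting \citep{HM}. Within a group we use the enumeration and rounding of \citet{FC} and the wrap-around rule of \citet{McN}. The main new ingredients are the lemmas of Section~\ref{sec:tech}. They handle two features absent from knapsack problems: each exposure takes demand from later ones, and deleting an exposure changes all later exposures of the same product.

\section{Cascade Multinomial Logit Model and Problem Formulation}

We write $[i]=\{1,\dots,i\}$ and $N=nw$.

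\subsection{Cascade Multinomial Logit Model}

Product $i\in[n]$ has revenue $r_i\ge0$. Its $k$-th \emph{exposure} $(i,k)$, for $k\in[w]$, has a logit \emph{weight} $\beta_{i,k}>0$ and a patience \emph{cost} $c_{i,k}\ge0$. The outside option has weight $1$. The model of \citet{TY} is the case $c_{i,k}=c_i$. The budget is a random variable $B\ge0$, and $F(q)=\Pr[B\ge q]$.

All data are rational, and we rescale the costs and $B$ so that the costs are integers. We write $|\mathcal I|$ for the input length. The function $F$ is given by a value oracle, and an arithmetic operation on its values counts as one step. If $F$ is rational-valued and computable in polynomial time, our polynomial bounds also hold for bit operations.

\subsubsection{Feasible Assortment}
An \emph{assortment} is a sequence $S=(S_1,\dots,S_\tau)$ of subsets of $[n]$ with $\tau\le m$ and $|S_t|\le d$, in which each product appears at most $w$ times. The $k$-th appearance of $i$ is the exposure $(i,k)$. We denote the set of assortments by $\mathcal X$.

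\subsubsection{Expected Revenue}
Let $C_t$ be the total cost of the exposures in stages $1,\dots,t$, and let $W_t$ be $1$ plus their total weight. Thus $C_0=0$ and $W_0=1$. By \citet[Lemma~2]{TY}, the expected revenue is
\begin{equation}\label{eq:f}
f(S)=\sum_{t=1}^{\tau}\ \sum_{(i,k)\text{ in stage }t}r_i\beta_{i,k}D_t,
\qquad D_t=\frac{F(C_{t-1})}{W_{t-1}W_t}.
\end{equation}
We call $F(C_{t-1})$ the \emph{reachability} of stage $t$, $D_t$ its \emph{discount}, and $r_i\beta_{i,k}D_t$ the \emph{contribution} of $(i,k)$. Reachability and discount are nonincreasing in $t$. We will use the identity
\begin{equation}\label{eq:tel}
\sum_{(i,k)\text{ in stage }t}\frac{\beta_{i,k}}{W_{t-1}W_t}=\frac1{W_{t-1}}-\frac1{W_t}.
\end{equation}

\subsection{Two Assumptions}
Our algorithm works when \emph{at least one} of the following holds.

\begin{assumption}\label{as:1}
$F(q_1+q_2)\le F(q_1)F(q_2)$ for all $q_1,q_2\ge0$.
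\end{assumption}

\begin{assumption}\label{as:2}
$\beta_{i,k}\ge\beta_{i,k+1}$ and $c_{i,k}\le c_{i,k+1}$ for all $i\in[n]$ and $k\in[w-1]$.
\end{assumption}

\citet{TY} require both. The condition on costs is automatic when $c_{i,k}=c_i$, and it is the condition under which they allow exposure-dependent costs.

\subsection{Problem Formulation}
\begin{center}
\fbox{\quad\textbf{P.0}\quad Maximize $f(S)$ over $S\in\mathcal X$.\quad}
\end{center}
Let $\OPT$ be the optimal value, which we may assume is positive. Removing empty stages does not change $f$, so we assume $m\le N$. Throughout, $\eps=1/p$ for an integer $p\ge16$, and
\[
J=\lceil\log_2N\rceil+2,\qquad W_{\max}=1+\sum_{i,k}\beta_{i,k}.
\]

\section{Technical Lemmas}\label{sec:tech}

To \emph{trim} an assortment is to delete, for each product, a final segment of its exposures (possibly none or all of them). Trimming preserves feasibility and the index $k$ of every surviving exposure. It increases no $C_t$ or $W_t$, so it lowers no surviving contribution.

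Our first lemma bounds the cumulative weight. It uses neither assumption.

\begin{lemma}\label{lem:weight}
There is an assortment $S^*$ with $f(S^*)\ge(1-3\eps)\OPT$ in which every stage $t$ has $W_{t-1}\le1/\eps$.
\end{lemma}

\begin{proof}
Take an optimal assortment, with $\tau$ stages. For an exposure $e=(i,k)$ in stage $t$, put $\rho_e=r_iF(C_{t-1})$. Let $H=\{e:\rho_e>2\,\OPT\}$. Since $\rho_e$ is nonincreasing along the exposures of a product, keeping only $H$ is a trimming. Let $W'_t$ be the resulting cumulative weights and $t(e)$ the stage of $e$. By \eqref{eq:tel},
\[
\OPT\ \ge\ \sum_{e\in H}\frac{\rho_e\beta_e}{W'_{t(e)-1}W'_{t(e)}}\ \ge\ 2\,\OPT\Big(1-\frac1{W'_\tau}\Big).
\]
Hence $W'_\tau\le2$, and the first inequality then gives $\sum_{e\in H}\rho_e\beta_e\le4\,\OPT$.

Now consider the stages of the optimal assortment with $W_{t-1}>1/\eps$. Their exposures in $H$ contribute at most $4\eps^2\OPT$. By \eqref{eq:tel}, their other exposures contribute at most $2\eps\,\OPT$. These stages form a final segment, and deleting them loses at most $3\eps\,\OPT$.
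\end{proof}

Under Assumption~\ref{as:1} alone, stages of low reachability cannot be discarded, because a late exposure may be much more attractive than an early one. We show that they are needed for only one product.

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{as:1}, some assortment of revenue at least $(1-5\eps)\OPT$ consists of a \emph{head} followed by a possibly empty \emph{tail}, as follows. Every stage $t$ of the head has $W_{t-1}\le1/\eps$ and $F(C_{t-1})\ge\eps^2$. All stages of the tail equal $\{i^\circ\}$ for a single product $i^\circ$.
\end{lemma}

\begin{proof}
Call a stage of $S^*$ \emph{late} if its reachability is below $\eps^2$. For $A\subseteq[n]$, let $T(A)$ be the contribution of the products of $A$ in late stages, and let $\bar A=[n]\setminus A$. We claim that
\begin{equation}\label{eq:split}
\min\{T(A),T(\bar A)\}\le\eps\,\OPT .
\end{equation}
Let $C^A_t$ be the part of $C_t$ due to $A$. The sets $\{t:F(C^A_{t-1})<\eps\}$ and $\{t:F(C^{\bar A}_{t-1})<\eps\}$ are final segments of the stages. By symmetry, assume that the first is contained in the second.

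Let $t$ be late. If $F(C^A_{t-1})\ge\eps$, then $F(C_{t-1})<\eps^2\le\eps F(C^A_{t-1})$. Otherwise $F(C^{\bar A}_{t-1})<\eps$, and Assumption~\ref{as:1} gives
\[
F(C_{t-1})\le F(C^A_{t-1})F(C^{\bar A}_{t-1})\le\eps F(C^A_{t-1}).
\]
So deleting all products of $\bar A$ from $S^*$ yields revenue at least $T(A)/\eps$. This proves \eqref{eq:split}.

If $T([n])\le\eps\,\OPT$, choose $i^\circ$ arbitrarily. Otherwise let $i^\circ$ be the least index with $T([i^\circ])>\eps\,\OPT$. Then $T([i^\circ-1])\le\eps\,\OPT$ by minimality, and $T([n]\setminus[i^\circ])\le\eps\,\OPT$ by \eqref{eq:split}. In either case, deleting the late exposures of all products except $i^\circ$ is a trimming that loses at most $2\eps\,\OPT$. Finally, remove the empty late stages.
\end{proof}

For an arbitrary $F$, revenue may come from many scales of reachability. We separate the scales by a relaxation in which each scale has its own fresh copy of every product.

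\begin{definition}\label{def:plan}
Fix a \emph{shift} $s\in\{0,\dots,p-1\}$. For $j\in[J]$, put
\[
b_j=\eps^{s+(j-1)p},\qquad a_j=\eps^{1-p}b_j,\qquad
F_j(q)=\begin{cases}\min\{F(q),a_j\}&\text{if }F(q)>b_j,\\0&\text{otherwise.}\end{cases}
\]
A \emph{plan} is a concatenation of $J$ assortments, called \emph{rounds}, with at most $m$ stages in total. A round may have no stages. Exposure indices restart from $1$ in each round, so $(i,k)$ can have one \emph{copy} per round. The quantities $C_t$ and $W_t$ accumulate over the whole plan. A copy of $(i,k)$ in a stage $t$ of round $j$ has \emph{score} $r_i\beta_{i,k}F_j(C_{t-1})/(W_{t-1}W_t)$. The score of the plan is the sum over all copies.
\end{definition}

Each $F_j$ is nonincreasing and at most $F$, and its nonzero values lie in $[b_j,a_j]$. Also $a_1\ge1$ and $a_{j+1}=\eps b_j$. The next two lemmas show that little is lost in passing between plans and assortments.

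\begin{lemma}\label{lem:merge}
Given a plan of score $\Gamma$, keep only the first copy of each exposure. The result is an assortment of revenue at least $(1-\eps)\Gamma$.
\end{lemma}

\begin{proof}
The first copy of $(i,k+1)$ is preceded in its own round by a copy of $(i,k)$. Hence the kept copies of $(i,1),(i,2),\dots$ lie in strictly increasing stages. The result is therefore an assortment in which the kept copy of $(i,k)$ is the $k$-th appearance of $i$. No $C_t$ or $W_t$ has increased.

Fix an exposure that has a copy of positive score. Let the first such copy lie in round $j$ and have score $x$. The kept copy is no later, so it contributes at least $x$. Since $a_{j+u}\le\eps^ub_j$ for $u\ge1$, and $W_t$ is nondecreasing, a copy in round $j+u$ has score at most $\eps^ux$. All copies together thus score at most $x/(1-\eps)$. Summing over exposures proves the lemma.
\end{proof}

The converse needs more care. Restarting the indices raises weights, which can take demand away from later stages. We avoid this by showing a fresh exposure only after the original assortment has spent enough weight on the same product.

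\begin{lemma}\label{lem:plan}
Under Assumption~\ref{as:2}, for some shift there is a plan of score at least $(1-8\eps)\OPT$ with the following properties. Its final cumulative weight is at most $W_{\max}$, and every stage $t$ of every round $j$ has $W_{t-1}\le1/\eps$ and $F_j(C_{t-1})>0$.
\end{lemma}

\begin{proof}
In this proof $C_t$, $W_t$ and $D_t$ refer to $S^*$.

\emph{Choosing the shift.} Let $I_j$ be the interval of stages with reachability in $(b_j,a_j]$. Call a stage a \emph{gap stage} if its reachability lies in $(\eps b_j,b_j]$ for some $j<J$. Different shifts have disjoint sets of gap stages, so we can fix a shift whose gap stages contribute at most $\eps\,\OPT$.

Every remaining stage has reachability at most $b_J\le\eps/N$. An exposure $(i,k)$ in such a stage contributes at most
\[
\frac\eps N\cdot\frac{r_i\beta_{i,k}}{1+\beta_{i,k}}\le\frac\eps N\cdot\frac{r_i\beta_{i,1}}{1+\beta_{i,1}}\le\frac\eps N\OPT,
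\]
because showing $i$ alone is feasible. Hence the stages of $I_1\cup\dots\cup I_J$ contribute at least $(1-5\eps)\OPT$. Moreover,
\begin{equation}\label{eq:decay}
D_{t'}\le\eps D_t\qquad\text{for }t\in I_j,\ t'\in I_{j'},\ j<j'.
\end{equation}

\emph{Building the rounds.} Round $j$ has one stage for each $t\in I_j$. We treat each product $i$ separately and scan $I_j$ in order, with a \emph{credit} that starts at $0$. Suppose that $S^*$ shows $(i,k)$ in stage $t$ and that the round has so far shown $i$ exactly $h$ times. Note that $h+1\le k$. Add $\beta_{i,k}$ to the credit. If the credit is now at least $\beta_{i,h+1}$, show $i$ in this stage of the round and subtract $\beta_{i,h+1}$.

The credit is never negative. If $i$ is shown, the credit has not increased in this stage, since $\beta_{i,k}\le\beta_{i,h+1}$. If $i$ is withheld, the credit is below $\beta_{i,h+1}\le\beta_{i,1}$. So the credit $u_t$ after stage $t$ satisfies
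\begin{equation}\label{eq:credit}
0\le u_t\le\beta_{i,1}.
\end{equation}
If $S^*$ does not show $i$ before $I_j$, then $h+1=k$ at every step and all $u_t$ are zero.

Each stage of the plan is a subset of the corresponding stage of $S^*$, so the plan is feasible. Since credits are nonnegative, the plan's cumulative weights before and after the stage corresponding to $t$ are at most $W_{t-1}$ and $W_t$. Since $c_{i,h+1}\le c_{i,k}$, its cumulative cost before that stage is at most $C_{t-1}$. Finally, $F_j(C_{t-1})=F(C_{t-1})>0$ for $t\in I_j$. This proves the stated properties, apart from the score. It also shows that a copy of weight $\beta$ of product $i$ in that stage scores at least $r_i\beta D_t$.

\emph{Bounding the loss.} Let $I_j=\{t',\dots,t''\}$ be nonempty and set $u_{t'-1}=0$. The weight of $i$ in stage $t$ of $S^*$, minus its weight in the corresponding stage of the plan, equals $u_t-u_{t-1}$. By summation by parts and \eqref{eq:credit}, the loss on product $i$ in round $j$ is at most
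\[
r_i\sum_{t=t'}^{t''}D_t(u_t-u_{t-1})
=r_i\Big(\sum_{t=t'}^{t''-1}(D_t-D_{t+1})u_t+D_{t''}u_{t''}\Big)
\le r_i\beta_{i,1}D_{t'}.
\]
There is no loss unless $(i,1)$ precedes $I_j$ in $S^*$. Let $v_i$ be the contribution of $(i,1)$ in $S^*$, with $v_i=0$ if $i$ is never shown. Consider the nonempty intervals $I_j$ that begin after $(i,1)$. By \eqref{eq:decay}, each one's bound is at most $\eps$ times the previous one's. The first bound is at most $v_i$. It is at most $\eps v_i$ unless $(i,1)$ lies in a gap stage, again by \eqref{eq:decay}. The total loss is therefore at most
\[
\frac1{1-\eps}\Big(\sum_{i:\ (i,1)\text{ in a gap stage}}v_i+\eps\sum_iv_i\Big)\le\frac{2\eps}{1-\eps}\OPT\le3\eps\,\OPT.\qedhere
\]
\end{proof}

\section{Approximate Solution}

Heads and rounds are both built by solving an auxiliary problem \textbf{P.1}. Its input consists of:
\begin{itemize}
\item a number $\alpha>0$ and a nonincreasing function $G\ge0$ with nonzero values in $[\alpha,\eps^{-p}\alpha]$;
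\item an initial integer cost $C_0\ge0$ and an initial weight $W_0\ge1$;
\item a length $\tau\le m$, a weight cap $U$ and a target $P\ge0$;
\item optionally a \emph{pin} $(i^\circ,\sigma)$, which requires product $i^\circ$ to appear exactly $\sigma$ times.
\end{itemize}
In \textbf{P.1}, $C_t$ and $W_t$ accumulate from the given $C_0$ and $W_0$, and $g(S)$ denotes \eqref{eq:f} with $G$ in place of $F$.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textbf{P.1}\quad Minimize $C_\tau$ over assortments $S$ with $\tau$ stages, subject to:\\[3pt]
(C1)\quad $g(S)\ge P$;\\
(C2)\quad $W_\tau\le U$, and the pin, if any, is respected;\\
(C3)\quad $W_t\le2/\eps$ and $G(C_t)>0$ for $0\le t<\tau$.
\end{minipage}}
\end{center}

For $\kappa\in(0,1]$, a \emph{$\kappa$-solver} either reports failure or returns an assortment with $\tau$ stages that satisfies (C2) and $g(S)\ge\kappa P$. When \textbf{P.1} is feasible, it must return one whose $C_\tau$ is at most the optimum. We allow no error in the cost, because $F$ may drop abruptly.

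Our algorithm is called \emph{Assortment Construction by Rounds and Enumeration} (ACRE). Let $Z_0=\max_ir_i\beta_{i,1}/(1+\beta_{i,1})$. By \eqref{eq:tel}, $Z_0\le\OPT\le\max_ir_i$. Put $\theta=1+\eps/J$, and let $\mathcal U$ be the set of powers of $\theta$ in $[1,2W_{\max}]$.

\medskip
\noindent\textbf{Description of ACRE.} Run Steps 1 and 2 for every $Z\in\{Z_0,2Z_0,4Z_0,\dots\}$ with $Z\le\max_ir_i$. In these steps, $\mathcal P$ is the set of multiples of $\eps Z/J$ in $[0,3Z]$.
\begin{enumerate}
\item Let $G(q)=F(q)$ if $F(q)\ge\eps^2$ and $G(q)=0$ otherwise. Take $\alpha=\eps^2$, $C_0=0$ and $W_0=1$. Call the solver for every length $\tau$, pin $(i^\circ,\sigma)$, cap $U\in\mathcal U$ and target $P\in\mathcal P$. For each returned assortment and each $0\le h\le\min\{m-\tau,w-\sigma\}$, form a candidate by appending $h$ stages equal to $\{i^\circ\}$.

\item For each shift, fill a table with cells $(j,\tau,U,P)$, where $0\le j\le J$, $0\le\tau\le m$, $U\in\mathcal U$ and $P\in\mathcal P$. Each cell keeps the cheapest sequence of $j$ rounds offered to it. Start with the empty sequence in $(0,0,1,0)$.

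For $j=0,\dots,J-1$, consider every occupied cell $(j,\tau,U,P)$ and every cell $(j+1,\tau+\tau',U',P+P')$ with $\tau',P'\ge0$. Call the solver with $G=F_{j+1}$, $\alpha=b_{j+1}$, $C_0$ equal to the cost of the stored sequence, $W_0=U$, length $\tau'$, cap $U'$ and target $P'$. If it succeeds, append its output as a new round and offer the result to the second cell.

Turn every plan stored at $j=J$ into a candidate by Lemma~\ref{lem:merge}.

\item Return the candidate with the largest revenue.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:1} or Assumption~\ref{as:2} holds. Given a $\kappa$-solver for \textbf{P.1}, ACRE returns an assortment of revenue at least $\kappa(1-12\eps)\OPT$. The number of solver calls and the remaining work are polynomial in $|\mathcal I|$ and $1/\eps$.
\end{theorem}

\begin{proof}
We have $|\mathcal U|=O((J/\eps)\log(2W_{\max}))$ and $|\mathcal P|=O(J/\eps)$. There are at most $1+\log_2(1+1/\min_i\beta_{i,1})$ values of $Z$. All grid points have polynomial encoding length. This gives the bound on the work. From now on, fix $Z$ with $Z\le\OPT\le2Z$.

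\emph{Case 1: Assumption~\ref{as:1} holds.} Take the assortment of Lemma~\ref{lem:tail}. Suppose that its head has $\tau$ stages, shows $i^\circ$ exactly $\sigma$ times and contributes $f_1$, and that its tail has $h$ stages and contributes $f_2$. Round $W_\tau$ up to $U\in\mathcal U$, and round $f_1$ down to $P\in\mathcal P$.

The head is feasible for the corresponding call in Step 1. The solver therefore returns a head of no greater cost, of final weight at most $(1+\eps)W_\tau$, and of revenue at least $\kappa(f_1-\eps\,\OPT)$. Because of the pin, the $h$ appended stages contain the same exposures as the original tail. They contribute at least $(1+\eps)^{-2}f_2\ge\kappa(1-2\eps)f_2$. The candidate thus has revenue at least
\[
\kappa(f_1+f_2-3\eps\,\OPT)\ge\kappa(1-8\eps)\OPT.
\]

\emph{Case 2: Assumption~\ref{as:2} holds.} A sequence stored in $(j,\tau,U,P)$ has $\tau$ stages, final weight at most $U$ and score at least $\kappa P$. This follows by induction on $j$, because the solver is always given the true initial cost and an upper bound on the true initial weight.

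Take the shift and the plan of Lemma~\ref{lem:plan}. Let $\Gamma_j$ be the score of its $j$-th round. Let $\tau^{(j)}$, $C^{(j)}$ and $W^{(j)}$ be its length, cost and cumulative weight after $j$ rounds. Define $U^{(0)}=1$, and let $U^{(j)}$ be the least power of $\theta$ that is at least $U^{(j-1)}+W^{(j)}-W^{(j-1)}$. By induction,
\begin{equation}\label{eq:U}
U^{(j)}\le\theta^jW^{(j)}\le e^\eps W^{(j)}\le2W_{\max},
\end{equation}
so $U^{(j)}\in\mathcal U$. Let $P_j$ be $e^{-2\eps}\Gamma_j$ rounded down to a multiple of $\eps Z/J$. Lemma~\ref{lem:merge} gives $\sum_j\Gamma_j\le\OPT/(1-\eps)\le3Z$, so all partial sums of the $P_j$ lie in $\mathcal P$.

We claim that the cell $(j,\tau^{(j)},U^{(j)},P_1+\dots+P_j)$ holds a sequence of cost at most $C^{(j)}$. This is clear for $j=0$. Assume it for $j-1$, and consider the call that links the two cells. Start the $j$-th round of our plan from the initial cost and weight of this call. Its cumulative costs are no larger than in the plan. By \eqref{eq:U}, its cumulative weights are at most $e^\eps\le2$ times those in the plan. Hence (C3) holds and $g\ge e^{-2\eps}\Gamma_j\ge P_j$. The definition of $U^{(j)}$ gives (C2). So this instance of \textbf{P.1} is feasible with optimum at most $C^{(j)}$, and the claim follows.

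Taking $j=J$, the table contains a plan of score at least
\[
\kappa\sum_jP_j\ge\kappa\big(e^{-2\eps}(1-8\eps)-\eps\big)\OPT\ge\kappa(1-11\eps)\OPT.
\]
By Lemma~\ref{lem:merge}, its candidate has revenue at least $\kappa(1-12\eps)\OPT$.
\end{proof}

Lemmas~\ref{lem:time} and~\ref{lem:solver} below provide a solver with $\kappa=(1+\eps)^{-4}\ge1-4\eps$. The ratio of ACRE is then at least $1-16\eps$, and rescaling $\eps$ gives our main result.

\begin{corollary}\label{cor:ptas}
Suppose that Assumption~\ref{as:1} or Assumption~\ref{as:2} holds. For every $\eps\in(0,1/2)$, an assortment of revenue at least $(1-\eps)\OPT$ can be computed deterministically in time $|\mathcal I|^{O(\eps^{-5}\log^2(1/\eps))}$.
\end{corollary}

\subsection{A Linear Programming based Solution to \textbf{P.1}}

If $\tau=0$, we simply test the empty assortment. Assume $\tau\ge1$. We divide the stages into a bounded number of blocks in which the discount is almost constant. It then suffices to decide how often each product appears in each block. Let
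\[
L_0=2\big(\lceil\log_{1+\eps}(2/\eps)\rceil+\lceil\log_{1+\eps}\eps^{-p}\rceil+1\big)=O(\eps^{-2}\log(1/\eps)).
\]

\paragraph{Guessing the blocks.} Enumerate $L\le L_0$ together with the following:
\begin{itemize}
\item breakpoints $0=t_0<\dots<t_L=\tau$, where block $\ell$ consists of the $m_\ell=t_\ell-t_{\ell-1}$ stages $t_{\ell-1}+1,\dots,t_\ell$;
\item powers $U_0,\dots,U_L$ of $1+\eps$ in $[1,(1+\eps)U]$, with $U_0\ge W_0$;
\item numbers $\phi_0,\dots,\phi_{L-1}\le G(C_0)$ of the form $\alpha(1+\eps)^k$, with $k\ge0$ an integer.
\end{itemize}
Keep only the guesses that satisfy
\begin{equation}\label{eq:legal}
m_\ell\ge2\quad\Longrightarrow\quad \ell<L,\ \ U_{\ell-1}=U_\ell,\ \ \phi_{\ell-1}=\phi_\ell .
\end{equation}
Put $\pi_\ell=\phi_{\ell-1}/(U_{\ell-1}U_\ell)$ for $\ell\in[L]$. For $\ell\in[L-1]$, use binary search to find the largest integer $Q_\ell\le C_0+\sum_{i,k}c_{i,k}$ with $G(Q_\ell)\ge\phi_\ell$.

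\paragraph{Guessing the most valuable products.} A \emph{pattern} is an integer vector $y=(y_1,\dots,y_L)$ with $0\le y_\ell\le m_\ell$ and $\sum_\ell y_\ell\le w$. It records how often a product appears in each block. Define
\[
\beta_i^\ell(y)=\sum_{k\le y_1+\dots+y_\ell}\beta_{i,k},\qquad
c_i^\ell(y)=\sum_{k\le y_1+\dots+y_\ell}c_{i,k},\qquad
v_i(y)=r_i\sum_{\ell=1}^L\pi_\ell\big(\beta_i^\ell(y)-\beta_i^{\ell-1}(y)\big),
\]
where $\beta_i^0(y)=0$. We call $v_i(y)$ the \emph{value} of $y$ for product $i$.

Let $K=3L/\eps$. Enumerate a set $H$ of $\min\{n,K\}$ products and a pattern for each of them. If there is a pin, also fix a pattern for $i^\circ$ (unless $i^\circ\in H$ already has one), and require the pattern of $i^\circ$ to sum to $\sigma$. Let $v_{\min}$ be the least value of the patterns guessed for $H$. If the pattern of $i$ has been guessed, let $Y_i$ contain only that pattern. Otherwise let $Y_i$ be the set of patterns with $v_i(y)\le v_{\min}$.

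\paragraph{Solving and rounding.} Consider the following linear program in the variables $z_{i,y}\ge0$, for $i\in[n]$ and $y\in Y_i$:
\begin{align*}
\text{minimize}\quad&C_0+\textstyle\sum_{i,y}c_i^L(y)z_{i,y}\\
\text{subject to}\quad&\textstyle\sum_yz_{i,y}=1&&i\in[n],\\
&\textstyle\sum_{i,y}y_\ell z_{i,y}\le d\,m_\ell&&\ell\in[L],\\
&W_0+\textstyle\sum_{i,y}\beta_i^\ell(y)z_{i,y}\le\min\{U_\ell,U\}&&\ell\in[L],\\
&C_0+\textstyle\sum_{i,y}c_i^\ell(y)z_{i,y}\le Q_\ell&&\ell\in[L-1],\\
&\textstyle\sum_{i,y}v_i(y)z_{i,y}\ge(1+\eps)^{-3}P.
\end{align*}
If it is feasible, compute an optimal vertex. Give product $i$ the pattern $y$ if $z_{i,y}=1$. Call the other products \emph{fractional}, and give them the zero pattern. This preserves the three families of upper bounds and does not increase the objective.

To fill block $\ell$, list its at most $dm_\ell$ appearances product by product, and assign them cyclically to its $m_\ell$ stages. Each stage receives at most $d$ of them. No product is assigned twice to one stage, since $y_\ell\le m_\ell$. We thus obtain an assortment with the chosen patterns.

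The solver returns the cheapest assortment found over all guesses. It reports failure if no program is feasible.

\begin{lemma}\label{lem:time}
Each call made by ACRE to this solver takes time $|\mathcal I|^{O(\eps^{-5}\log^2(1/\eps))}$.
\end{lemma}

\begin{proof}
Since $U\le2W_{\max}$ and $G(C_0)\le\eps^{-p}\alpha$, there are $(|\mathcal I|/\eps)^{O(L_0)}$ guesses for the blocks. There are at most $(w+1)^L$ patterns, and hence at most $(n(w+1)^L)^{K+1}$ guesses for the products. Each program has at most $n(w+1)^L$ variables, and its coefficients have encoding length polynomial in $|\mathcal I|$ and $1/\eps$. The total time is $|\mathcal I|^{O(L_0^2/\eps)}$.
\end{proof}

\begin{lemma}\label{lem:solver}
The procedure above is a $(1+\eps)^{-4}$-solver for \textbf{P.1}.
\end{lemma}

\begin{proof}
We first consider any assortment $S$ produced by the procedure. It satisfies (C2), because the weight bounds are preserved and a product with a guessed pattern is never fractional.

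Apart from nonnegativity, the program has $n+3L$ constraints, so a vertex has at most $n+3L$ positive coordinates. Every product has at least one of them, and a fractional product has at least two. Hence at most $3L$ products are fractional. Let $V$ be the total value of the patterns after rounding. If some product is fractional, then $|H|=K$, so $V\ge Kv_{\min}$, and rounding loses at most $3Lv_{\min}\le\eps V$. In all cases $V\ge(1+\eps)^{-4}P$.

In $S$ we have $W_{t_\ell}\le U_\ell$ for $0\le\ell\le L$ and $G(C_{t_\ell})\ge\phi_\ell$ for $0\le\ell<L$. It follows that every stage $t$ of block $\ell$ satisfies
\[
G(C_{t-1})\ge\phi_{\ell-1},\qquad W_{t-1}\le U_{\ell-1},\qquad W_t\le U_\ell.
\]
This is immediate if $m_\ell=1$, and otherwise it follows from monotonicity and \eqref{eq:legal}. The discount of stage $t$ is therefore at least $\pi_\ell$, and $g(S)\ge V\ge(1+\eps)^{-4}P$.

Now suppose that \textbf{P.1} is feasible, and let $C_t$ and $W_t$ refer to an optimal solution $\hat S$. It remains to find a guess for which the patterns of $\hat S$ are feasible in the program. For $0\le t\le\tau$, round $W_t$ up to a power $\bar W_t$ of $1+\eps$. For $0\le t<\tau$, round $G(C_t)$ down to a number $\bar G_t$ of the form $\alpha(1+\eps)^k$. This is possible by (C3).

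Both rounded sequences are monotone. By (C3), the indices $0,\dots,\tau-1$ therefore split into at most $L_0/2$ maximal intervals on which the pair $(\bar W_t,\bar G_t)$ is constant. Take as breakpoints $\tau$ and the first and last index of each interval. Set $U_\ell=\bar W_{t_\ell}$ and $\phi_\ell=\bar G_{t_\ell}$. Consecutive breakpoints that differ by at least two lie in the same interval, so \eqref{eq:legal} holds. Every stage $t$ of block $\ell$ then satisfies
\[
G(C_{t-1})\le(1+\eps)\phi_{\ell-1},\qquad W_{t-1}\ge\frac{U_{\ell-1}}{1+\eps},\qquad W_t\ge\frac{U_\ell}{1+\eps}.
\]
So the patterns of $\hat S$ have total value at least $(1+\eps)^{-3}g(\hat S)\ge(1+\eps)^{-3}P$. They satisfy the three families of upper bounds by construction.

Let $H$ consist of the $\min\{n,K\}$ products whose patterns in $\hat S$ have the largest values, and let all guessed patterns agree with $\hat S$. Then the pattern of every product $i$ lies in $Y_i$. The program is feasible, its optimum is at most the cost of $\hat S$, and rounding does not increase the cost.
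\end{proof}

\section{Hardness of Approximation}

We use three known results.
\begin{itemize}
\item \textsc{3-Partition} asks whether $3\mu$ positive integers with sum $\mu T$ can be split into triples of sum $T$. It is strongly NP-complete \citep{GJ}.
\item \textsc{Sized Subset Sum} asks whether some $k$ of $n$ given positive integers sum to $T$. It is $\mathrm W[1]$-hard with parameter $k$ \citep{DF}.
\item For every $\delta>0$, given a set system and an integer $k$, it is NP-hard to distinguish the case in which some $k$ sets cover all elements from the case in which any $k$ sets cover at most a $1-1/e+\delta$ fraction \citep{Feige}.
\end{itemize}
Parts (a) and (b) below are modeled on the hardness results for incremental knapsack \citep{BSY} and two-dimensional knapsack \citep{KS}, respectively.

\begin{theorem}\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, \textbf{P.0} has no FPTAS, even if both assumptions hold, $w=1$ and $d=3$.
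\item[(b)] Unless $\mathrm{FPT}=\mathrm W[1]$, there is no function $\varphi$ for which \textbf{P.0} under Assumption~\ref{as:1} has a $(1-\eps)$-approximation in time $\varphi(\eps)|\mathcal I|^{O(1)}$, even if $m=w=3$.
\item[(c)] With exposure-dependent costs and neither assumption, it is NP-hard to approximate \textbf{P.0} within any constant ratio larger than $1-1/e$, even if $d=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) and (b) all revenues equal $1$. Say that a budget $q$ \emph{reaches} stage $t$ if $C_{t-1}\le q$. By \eqref{eq:f} and \eqref{eq:tel}, $f=\mathbb E[V/(1+V)]$, where $V$ is the total weight of the stages reached by $B$.

\smallskip
(a) Given a \textsc{3-Partition} instance $x_1,\dots,x_{3\mu}$, put $z_i=6(3x_i-T)$ and append the six numbers $1,1,1,1,1,-5$. The appended numbers are congruent to $1$ modulo $6$, so none of them lies in a triple of sum zero. Let $m=\mu+2$, $n=3m$, $E=\sum_i|z_i|$ and $M=4mE$. Product $i$ has cost $c_i=M+z_i$ and weight $c_i/(3mM)$. The budget is uniform on $\{3Mj:j\in[m-1]\}$.

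We have $F(q)=\max\{0,1-\lambda(q)/(m-1)\}$, where $\lambda(q)=\max\{0,\lceil q/(3M)\rceil-1\}$ is superadditive. This implies Assumption~\ref{as:1}. Assumption~\ref{as:2} is vacuous.

Let $X_j$ be the total cost of the stages reached by budget $3Mj$, and let $\psi(x)=x/(3mM+x)$. Then $f=\frac1{m-1}\sum_j\psi(X_j)$. On $[0,3mM]$ we have $\chi\le\psi'\le4\chi$, where $\chi=1/(12mM)$. Put $f_0=\frac1{m-1}\sum_j\psi(3M(j+1))$.

In a yes-instance, show the products corresponding to $(1,1,-5)$, then those corresponding to $(1,1,1)$, and then the zero-sum triples. This gives $X_j=3M(j+1)$ for all $j$, so $f=f_0$.

Now take any assortment in a no-instance. A set of cost at most $3Mj$ has at most $3j$ products. So budget $3Mj$ reaches at most $3j+3$ products, and $X_j\le3M(j+1)+E$. If for some $j$ it reaches fewer, then $X_j\le3M(j+1)-M+E$, and
\[
(m-1)(f-f_0)\le4\chi(m-2)E-\chi(M-E)\le-\chi.
\]
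Otherwise all $m$ stages are full, and budget $3Mj$ reaches exactly $j+1$ stages. Then $C_t\le3Mt$ for $t<m$ and $C_m=3Mm$, so $X_j=C_{j+1}\le3M(j+1)$. Equality for every $j$ would make stages $3,\dots,m$ zero-sum triples, which would solve the instance. By integrality, $(m-1)(f-f_0)\le-\chi$ again.

Since $f_0\le1$ and $(m-1)/\chi$ is polynomial in the unary length of the instance, an FPTAS would decide \textsc{3-Partition}.

\smallskip
(b) Let $x_1,\dots,x_n$ be the given integers, and assume $0<T\le A=\sum_ix_i$. Put $M=2kA$ and $d=k$. All weights equal $1/(3k)$, and
\[
c_{i,1}=M+x_i,\qquad c_{i,2}=2A-2x_i,\qquad c_{i,3}=0.
\]
The budget is $q_1=kM+T$ with probability $1/(3k)$, and $q_2=(k+1)M-T$ otherwise. We have $q_1\le q_2\le2q_1$. Thus $F=1$ on $[0,q_1]$ and $F=0$ beyond $2q_1$, which gives Assumption~\ref{as:1}.

If the first two stages show the same $k$ products, whose integers sum to $x$, then $C_1=kM+x$ and $C_2=(k+1)M-x$. In a yes-instance, show a solution in all three stages. Then $q_1$ reaches at least two stages and $q_2$ reaches three, so
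\[
f\ge f_0:=\frac1{3k}\cdot\frac25+\Big(1-\frac1{3k}\Big)\frac12=\frac12-\frac1{30k}.
\]

Consider a no-instance. If $q_2$ reaches fewer than $3k$ exposures, then $f\le\frac{3k-1}{6k-1}\le f_0-\frac1{20k}$. Otherwise all three stages are full and $C_2\le q_2<(k+1)M$. The first two stages then show the same products, and their sum satisfies $x\ge T$. Hence $x>T$, and $q_1$ reaches only one stage. So $f\le f_0-\frac1{3k}(\frac25-\frac14)=f_0-\frac1{20k}$. Running the scheme with $\eps=1/(20k)$ would therefore decide the instance in fixed-parameter time.

\smallskip
(c) Let $A_1,\dots,A_n\subseteq[u]$ and $k\le n$ be a coverage instance, and fix a rational $\delta\in(0,1)$. Put
\[
h=2uk+1,\quad w=h+2u,\quad m=kw,\quad d=1,\quad M=k+1,\quad\xi=\delta/N,\quad\omega=\xi^u/N.
\]
Every product has revenue $1/\omega$. Its first $h$ exposures cost $0$. They are followed, for $x=1,\dots,u$ in turn, by an exposure of cost $M^x$, called \emph{toll $x$}, and an exposure of cost $0$, called \emph{prize $x$}. Prize $x$ of product $i$ has weight $\omega\xi^{1-x}$ if $x\in A_i$. All other exposures have weight $\omega\xi$. The total weight is at most $\xi$. Let $F(q)=\xi^{x-1}$ for the least $x\in[u]$ with $q\le2M^x-1$, and let $F(q)=0$ if there is no such $x$.

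Suppose that $k$ sets cover $[u]$. Show the first $h$ exposures of the corresponding products. Then, for $x=1,\dots,u$, show toll $x$ and prize $x$ of each of these products in turn, starting with one that covers $x$. The cost before its prize is $k\sum_{y=1}^{x-1}M^y+M^x=2M^x-M$, so this prize has reachability at least $\xi^{x-1}$. Hence $f\ge u/(1+\delta)^2$.

Conversely, take any assortment. Since $(k+1)h>m$, at most $k$ products get as far as a prize. The first prize $x$ to be shown follows a cost of at least $M^x$, so its reachability is at most $\xi^{x-1}$. It contributes at most $1$ if its product covers $x$, and at most $\xi$ otherwise. Every later prize $x$ follows a cost of at least $2M^x$, so it contributes at most $\xi$. Every other exposure also contributes at most $\xi$. Thus $f$ is at most $\delta$ plus the largest number of elements covered by $k$ sets. As $\delta$ is arbitrary, the claim follows from Feige's theorem.
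\end{proof}

\section{Conclusion}

Assortment optimization under the C-MNL model, as posed by \citet{TY}, has a PTAS for any number of stages and has no FPTAS unless $\mathrm P=\mathrm{NP}$. Either of their two assumptions is enough for the PTAS. The exponent of our running time is large, and we make no claim of practical speed. Two questions remain for costs that depend only on the product: whether the exponent can be made independent of $\eps$, and whether a PTAS exists when both assumptions are dropped.

\begin{thebibliography}{99}\small

\bibitem[Aouad and Segev(2020)]{AS}
Aouad A, Segev D (2020) An approximate dynamic programming approach to the incremental knapsack problem. arXiv:2010.07633.

\bibitem[Bienstock et~al.(2013)]{BSY}
Bienstock D, Sethuraman J, Ye C (2013) Approximation algorithms for the incremental knapsack problem via disjunctive programming. arXiv preprint.

\bibitem[Brubach et~al.(2019)]{Brubach}
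Brubach B, Grammel N, Ma W, Srinivasan A (2019) Online matching frameworks under stochastic rewards, product ranking, and unknown patience. arXiv:1907.03963.

\bibitem[Chen et~al.(2020)]{Chen}
Chen N, Li A, Yang S (2020) Revenue maximization and learning in products ranking. arXiv:2012.03800.

\bibitem[Downey and Fellows(1995)]{DF}
Downey RG, Fellows MR (1995) Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science} 141:109--131.

\bibitem[Feige(1998)]{Feige}
Feige U (1998) A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45(4):634--652.

\bibitem[Feldman and Segev(2022)]{FS}
Feldman J, Segev D (2022) The multinomial logit model with sequential offerings: Algorithmic frameworks for product recommendation displays. \emph{Operations Research}, doi:10.1287/opre.2021.2218.

\bibitem[Frieze and Clarke(1984)]{FC}
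Frieze AM, Clarke MRB (1984) Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses. \emph{European Journal of Operational Research} 15(1):100--109.

\bibitem[Gao et~al.(2021)]{Gao}
Gao P, Ma Y, Chen N, Gallego G, Li A, Rusmevichientong P, Topaloglu H (2021) Assortment optimization and pricing under the multinomial logit model with impatient customers: Sequential recommendation and selection. \emph{Operations Research} 69(5):1509--1532.

\bibitem[Garey and Johnson(1979)]{GJ}
Garey MR, Johnson DS (1979) \emph{Computers and Intractability}. W.~H.~Freeman.

\bibitem[Hochbaum and Maass(1985)]{HM}
Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32(1):130--136.

\bibitem[Kempe and Mahdian(2008)]{KM}
Kempe D, Mahdian M (2008) A cascade model for externalities in sponsored search. \emph{Proceedings of WINE}, 585--596.

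\bibitem[Kulik and Shachnai(2010)]{KS}
Kulik A, Shachnai H (2010) There is no EPTAS for two-dimensional knapsack. \emph{Information Processing Letters} 110(16):707--710.

\bibitem[Liu et~al.(2020)]{Liu}
Liu N, Ma Y, Topaloglu H (2020) Assortment optimization under the multinomial logit model with sequential offerings. \emph{INFORMS Journal on Computing}, doi:10.1287/ijoc.2019.0910.

\bibitem[McNaughton(1959)]{McN}
McNaughton R (1959) Scheduling with deadlines and loss functions. \emph{Management Science} 6(1):1--12.

\bibitem[Tang and Yuan(2020)]{TY}
Tang S, Yuan J (2020) Assortment optimization with repeated exposures and product-dependent patience cost. arXiv:2002.05321.

\end{thebibliography}
\end{document}
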